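# Linear Networks That Always Maximize the Margin Are Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vardi, Shamir and Srebro (2022) proved that gradient flow on a fully-connected linear network converges in direction to a global optimum of the max-margin problem in parameter space. They also gave examples of other architectures in which the limit is not even a local optimum. We determine how far their guarantee can be extended. Consider a linear network of any depth, with any sparsity pattern and any weight sharing within layers. We prove that if gradient flow always reaches a local optimum, even just on datasets of size one, then on every dataset the network learns the hard-margin SVM on a fixed linear feature map. Thus, every such architecture with a non-Euclidean bias has non-optimal limits. Without weight sharing, we characterize the architectures that have the guarantee: the first layer must be fully connected, and the mask of every other layer must be a staircase. Finally, we show that even a guarantee for almost every initialization requires a convex bias.

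## 1 Introduction

Gradient methods select particular solutions among the many that fit a training set, and the architecture is believed to steer this selection. The best understood case is that of homogeneous networks trained with the exponential or the logistic loss. Once such a network fits the data, gradient flow converges in direction to a KKT point of the problem of minimizing the $\ell_2$ norm of the parameters under margin constraints (Lyu and Li, 2020; Ji and Telgarsky, 2020). If this point is optimal, we obtain an appealing account of the role of the architecture. For example, diagonal linear networks favor sparse predictors, and convolutional ones favor predictors that are sparse in frequency (Gunasekar et al., 2018).

Vardi, Shamir and Srebro (2022) asked when the KKT point is in fact optimal. They considered the class $\mathcal N$ of networks with sparse and shared weights, and its subclass $\mathcal N_{\text{no-share}}$ without shared weights. They proved global optimality for fully-connected linear networks of any depth, and for depth-2 linear networks in $\mathcal N_{\text{no-share}}$ provided that no neuron vanishes. They also exhibited diagonal, convolutional and ReLU networks whose limit may fail to be a local optimum.

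Their only unconditional guarantee for the full problem concerns networks that learn the same predictor as an ordinary SVM, and their counterexamples concern individual architectures. This leaves room for a better design: a network that has a non-Euclidean bias and is certain to realize it. We show that no linear network in $\mathcal N$ has both properties. Our results are described below and summarized in Table 1.

**Linear networks in $\mathcal N$:**

- If gradient flow always reaches a local optimum, then it always reaches a global optimum, and the predictor is the SVM on features $M\mathbf x$ for a fixed matrix $M$. The matrices that arise are exactly the non-zero ones with non-negative integer entries.
- Every network with a non-Euclidean bias fails on an open set of single-example datasets. This includes circular convolutional networks of any depth and any number of channels, on inputs of even length, as soon as one filter has length at least 2.
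- The failure is visible under Gaussian initialization. The margin remains suboptimal until time $t$ with probability at least $1/\mathrm{polylog}(t)$.

**Networks in $\mathcal N_{\text{no-share}}$:**

- A linear network has the guarantee if and only if its first layer is fully connected and its other masks are staircases. At depth 3 we also find the exact worst-case suboptimality of every architecture.
- No ReLU network has the guarantee, unless it has a single input or a single neuron in its first hidden layer.

**Almost every initialization:**

- If a linear network in $\mathcal N$ maximizes the margin from almost every initialization, then its bias is convex. In $\mathcal N_{\text{no-share}}$, this forces the bias of a depth-2 network.

Thus, the two guarantees of Vardi et al. for linear networks already exhaust the biases that can be guaranteed without weight sharing, and sharing adds only a fixed change of features to the first of them. Like most of their counterexamples, our non-locally-optimal limits are reached from specific initializations. Theorems 3.2 and 5.1 state what we can prove for random ones.

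Section 2 contains the definitions. Sections 3, 4 and 5 present the three groups of results, with proof ideas. Further related work is discussed in Appendix A, and the complete proofs are in Appendix B.

| Guarantee | Linear, $\mathcal N$ | Linear, $\mathcal N_{\text{no-share}}$ | ReLU, $\mathcal N_{\text{no-share}}$, $d\ge2$ |
|---|---|---|---|
| Local optimum from every initialization | Only for an SVM on fixed features (Thm. 3.1) | Iff full first layer and staircases (Thm. 4.1) | Only with one first-layer neuron (Thm. 4.2) |
| Global optimum from almost every initialization | Only for a convex bias (Thm. 5.1) | Only for a depth-2 bias (Cor. 5.1) | Not considered |

*Table 1: When margin maximization can be guaranteed on all datasets.*

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the standard basis vectors, and $[n]=\{1,\dots,n\}$. Inequalities between vectors are coordinate-wise.

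**Neural networks.** A network $\Phi\in\mathcal N$ has depth $m\ge2$, widths $d_0=d,d_1,\dots,d_m=1$, no bias terms, and parameters $\theta=[\mathbf u^{(1)},\dots,\mathbf u^{(m)}]$ with $\mathbf u^{(l)}\in\mathbb R^{p_l}$. Each entry of the $l$-th weight matrix $W^{(l)}$ is either fixed to zero or equal to a prescribed coordinate of $\mathbf u^{(l)}$. The entries of the second kind are the *edges*. We assume that some path of edges joins an input to the output. The network is in $\mathcal N_{\text{no-share}}$ if no parameter is used on two edges. The hidden neurons are either all linear or all ReLU.

**Optimization problem and gradient flow.** Fix $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$. Given a dataset $\{(\mathbf x_i,y_i)\}_{i=1}^n$ with $y_i\in\{-1,1\}$, gradient flow is $\dot\theta=-\nabla\mathcal L(\theta)$, where $\mathcal L(\theta)=\sum_i\ell(y_i\Phi(\theta;\mathbf x_i))$. A trajectory *fits* the data if $\mathcal L(\theta(t_0))<\ell(0)$ for some $t_0$. The max-margin problem is

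$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_i\Phi(\theta;\mathbf x_i)\ge1\ \ \text{for all } i\in[n].\tag{1}$$

A feasible $\tilde\theta$ is a *KKT point* if $\tilde\theta=\sum_i\lambda_iy_i\nabla_\theta\Phi(\tilde\theta;\mathbf x_i)$, with multipliers $\lambda_i\ge0$ that vanish on the constraints that are not tight.

It is convenient to measure scale by $r(\theta)=\|\theta\|/\sqrt m$, which equals 1 when every layer has unit norm. The *normalized margin* and the *smoothed margin* are

$$\gamma(\theta)=\frac{\min_iy_i\Phi(\theta;\mathbf x_i)}{r(\theta)^m},\qquad\tilde\gamma(\theta)=\frac{\ell^{-1}(\mathcal L(\theta))}{r(\theta)^m}\le\gamma(\theta).$$

A KKT point is a global optimum of Problem 1 exactly when it attains $\gamma^*=\max_\theta\gamma(\theta)$.

**Theorem 2.1** (Lyu and Li, 2020; Ji and Telgarsky, 2020). *Let $\Phi$ be a linear network in $\mathcal N$, and suppose that $\mathcal L(\theta(t_0))<\ell(0)$. Then $\tilde\gamma(\theta(t))$ is non-decreasing for $t\ge t_0$, and $\theta(t)$ converges in direction to a KKT point of Problem 1.*

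We call this KKT point the *limit* of the trajectory. An input $\mathbf x$ is *bad* if, on the dataset $\{(\mathbf x,1)\}$, some trajectory fits the data and has a limit that is not a local optimum. Otherwise it is *good*.

**The bias in predictor space.** A linear network computes $\Phi(\theta;\mathbf x)=\langle\beta(\theta),\mathbf x\rangle$ for a *predictor* $\beta(\theta)\in\mathbb R^d$. Define

$$K=\{\beta(\theta):r(\theta)\le1\},\qquad h(\mathbf x)=\max_{\beta\in K}\langle\beta,\mathbf x\rangle .$$

The set $K$ is compact, symmetric and star-shaped. Up to scale, it is the unit ball of the network's representation cost, and the predictor of a global optimum maximizes the margin over $K$. By the AM-GM inequality, $h(\mathbf x)$ is the largest output on $\mathbf x$ when all layers have unit norm. We say that the bias is *Euclidean* if $K$ is an ellipsoid, possibly of lower dimension, and *convex* if $K$ is convex.

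## 3 Linear networks in $\mathcal N$

Our main result shows that even local optimality on single examples forces the network to be a kernel method.

**Theorem 3.1.** *Let $\Phi$ be a linear network in $\mathcal N$.*

1. *Suppose that no input is bad. Then, on every dataset, every KKT point of Problem 1 is a global optimum. Moreover, there is a non-zero matrix $M$ with non-negative integer entries, depending only on $\Phi$, such that the predictor of every KKT point is $M^\top\mathbf w^*$, where*
$$\mathbf w^*=\arg\min_{\mathbf w}\|\mathbf w\|\quad\text{s.t.}\quad y_i\langle\mathbf w,M\mathbf x_i\rangle\ge1\ \ \text{for all } i\in[n].\tag{2}$$
2. *If the bias is not Euclidean, then the bad inputs contain a non-empty open set.*

*Conversely, at every depth, every non-zero matrix with non-negative integer entries arises in part 1.*

*Proof idea (for the complete proof see Appendix B.2).* On a single example, the limits are the critical points with positive value of the multilinear form $T=\Phi(\cdot;\mathbf x)$ on a sphere. If they are all local maxima, a mountain-pass argument shows that they are all global maxima.

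For $\mathbf x>0$ the coefficients of $T$ are non-negative, because they count paths. Hence the support of a sparsest maximizer spans an invariant subspace, and no maximizer in this subspace has a zero coordinate. Suppose that two layers interacted there through a matrix of rank at least 2. Then we could rotate both by $180^\circ$ while keeping $T$ positive. The maximizers in a component of $\{T>0\}$ are connected, so one of them would have a zero coordinate.

Therefore $T$ has rank one on the subspace, and its maximum is the Euclidean norm of its coefficients. These are linear in $\mathbf x$, and the conclusion extends from positive inputs to all inputs by polynomial identities. $\square$

The diagonal and convolutional linear networks in the counterexamples of Vardi et al. all have non-Euclidean biases. Part 2 shows that this alone accounts for their having non-locally-optimal limits. It also covers standard convolutional networks, regardless of their size.

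**Corollary 3.1.** *Let $d$ be even. Let $\Phi$ be a linear network with $m-1$ circular convolutional layers of stride 1, with any numbers of hidden channels, followed by a fully-connected output layer. If some filter has length at least 2, then the bad inputs contain a non-empty open set.*

The initializations that lead to a non-optimal limit may form a null set. However, the norm of the parameters grows only logarithmically in time, so a large neighborhood of this set is affected for a very long time.

**Theorem 3.2.** *Let $\mathbf x$ be a bad input for a linear network in $\mathcal N$. Run gradient flow on $\{(\mathbf x,1)\}$ from a centered isotropic Gaussian initialization. There are $c,C>0$, depending on the network, the input and the variance, such that for every $t\ge3$, with probability at least $c(\log t)^{-C}$,*
$$0<\gamma(\theta(t'))\le(1-c)\gamma^*\quad\text{for all } t'\le t.$$

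In particular, reducing the failure probability to $\delta$ takes time $\exp(\delta^{-\Omega(1)})$. The proof is in Appendix B.4.

**Remark 3.1 (Sharing across layers).** The class $\mathcal N$ forbids using a parameter in two different layers, and Theorem 3.1 needs this restriction. For $d\ge2$, consider $\Phi(\mathbf u;\mathbf x)=\sum_ix_iu_i(3\|\mathbf u\|^2+u_i^2)$. This is a depth-3 linear network with one path per monomial and with parameters reused across layers.

On the unit sphere, a critical point with positive value satisfies $u_i/(1+u_i^2)=x_i/\lambda$ for some $\lambda>0$. The left side is strictly increasing on $[-1,1]$, so there is exactly one such point. By the proof of Lemma B.1(2), every KKT point is globally optimal.

Yet the bias is not Euclidean. It is invariant under signed permutations, so an ellipsoid would be a ball. But the maximal outputs on the unit inputs $\mathbf e_1$ and $\mathbf 1/\sqrt d$ are $4$ and $3+1/d$.

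**Remark 3.2 (Approximate guarantees).** At depth 2 the obstruction is quantitative. Here $\Phi(\cdot;\mathbf x)$ is a matrix $A(\mathbf x)$, and the margins of the limits on $\{(\mathbf x,1)\}$ are its non-zero singular values. Suppose that they are always within a factor $\rho$ of each other. Then all non-zero matrices $A(\mathbf x)$ have the same rank $k$, since a drop in rank would create tiny singular values nearby. Hence $h(\mathbf x)/\rho\le\|A(\mathbf x)\|_F/\sqrt k\le h(\mathbf x)$, so $h$ is within a factor $\rho$ of a Euclidean seminorm.

We do not know whether such a bound holds at larger depths. We also do not know whether Theorem 3.1 survives if edges may carry fixed negative signs.

## 4 Networks in $\mathcal N_{\text{no-share}}$

A Euclidean bias is necessary for the guarantee, but it is not sufficient. Without weight sharing we can give an exact criterion. In this section we discard all neurons, including inputs, that lie on no path from an input to the output. Their weights do not affect the output and vanish at every KKT point.

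The *mask* of layer $l$ is the bipartite graph formed by its edges. It is a *staircase* if the sets of out-neighbors of the neurons in layer $l-1$ are totally ordered by inclusion. Full masks and triangular masks are examples. Let $\nu_l$ be the largest size of an *induced matching* in the mask, namely, a set of disjoint edges whose endpoints span no other edge. A mask is a staircase exactly when $\nu_l=1$.

For a linear network, let $\rho(\Phi)$ be the supremum of $\gamma^*/\gamma(\tilde\theta)$ over all datasets and all limits $\tilde\theta$.

**Theorem 4.1.** *Let $\Phi$ be a linear network in $\mathcal N_{\text{no-share}}$. If its first layer is fully connected and all its other masks are staircases, then every KKT point on every dataset is a global optimum. Otherwise, some input is bad. Moreover:*

1. *If the first layer is not fully connected, then $\rho(\Phi)=\infty$.*
2. *If the first layer is fully connected and $m=3$, then $\rho(\Phi)=\sqrt{\nu_2}$.*

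*Proof idea (for the complete proof see Appendix B.5).* At a critical point, the squared forward signals entering an active neuron and the squared backward signals leaving it have sums whose product is a constant. With nested neighborhoods, this forces the active neurons to form a fully-connected subnetwork, one layer after another. Conversely, an induced matching of size 2 gives two optimal paths with a mountain pass between them. $\square$

Thus, the guarantee for fully-connected networks survives deleting almost half of the edges between two hidden layers in a triangular pattern. It is destroyed by deleting two disjoint edges between them, or one edge of the first layer, provided that no neuron becomes disconnected. For ReLU networks, no choice of masks helps.

**Theorem 4.2.** *Let $\Phi$ be a ReLU network in $\mathcal N_{\text{no-share}}$ with $d\ge2$ and $d_1\ge2$. There are a dataset of size at most 2 and an initialization such that gradient flow fits the data and converges in direction to a KKT point that is not a local optimum.*

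The proof, in Appendix B.6, combines Theorem 4.1 with the two-point construction of Vardi et al. (2022, Theorem 3.2). If $d_1=1$, the network computes a multiple of a single ReLU, and it cannot fit a dataset with both labels.

## 5 Almost every initialization

We now allow the guarantee to fail on a null set of initializations. A strong restriction remains.

**Theorem 5.1.** *Let $\Phi$ be a linear network in $\mathcal N$ whose bias is not convex. There are a dataset of size at most $4d$ and a non-empty open set of initializations from which gradient flow fits the data and has a limit that is not a global optimum.*

*Proof idea (for the complete proof see Appendix B.7).* Take two points of $K$ whose segment leaves $K$. We build a dataset whose margin is large on both sides of a hyperplane separating these points, and small on the part of $K$ in the hyperplane. The smoothed margin never decreases, so a trajectory that starts on the worse side with a good margin cannot cross. $\square$

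For a network in $\mathcal N_{\text{no-share}}$, let $S_j\subseteq[d]$ be the set of inputs of the $j$-th neuron in the first hidden layer.

**Corollary 5.1.** *Let $\Phi$ be a linear network in $\mathcal N_{\text{no-share}}$. Suppose that on every dataset, for almost every initialization that leads to a fit, the limit is a global optimum. Then $K$ is the unit ball of the norm*
$$\beta\mapsto\min\Big\{\sum_j\|\beta_j\|\ :\ \sum_j\beta_j=\beta,\ \ \operatorname{supp}\beta_j\subseteq S_j\Big\}.$$

This is the overlapping group lasso norm (Jacob et al., 2009). It is exactly the norm minimized by the depth-2 network with the same first layer in Vardi et al. (2022, Theorem 4.2). Hence any bias that sparsity and depth add beyond the first two layers comes with a positive probability of missing the optimum on some dataset. We do not claim that convexity is sufficient.

## A Additional related work

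Yun et al. (2021) wrote linear networks as multilinear forms and showed, under a convergence assumption, that the limit directions are singular vectors of a data tensor in the sense of Lim (2005). Lemma B.1 is a version of this observation. They identified the limit further for fully-connected networks, for orthogonally decomposable networks, and at depth 2 on one example. We ask instead which architectures have only optimal singular vectors.

The set $K$ was computed for various architectures by Gunasekar et al. (2018), Dai et al. (2021) and Jagadeesan et al. (2022). Dai et al. also studied which regularizers, including group norms, can be obtained by designing the architecture. These works describe the global optima of Problem 1, whereas our results restrict which of these regularizers gradient flow can be guaranteed to minimize.

Chen and Zhu (2023) proved a guarantee for linear steerable networks, whose limit is a Euclidean max-margin classifier among the invariant ones. Lyu et al. (2021) gave positive and negative results for depth-2 leaky-ReLU networks with small initialization. We are not aware of an earlier necessary condition for margin maximization that applies to all linear networks in $\mathcal N$.

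Among our tools, Lemma B.2 is a form of the classical mountain-pass principle. The closed boxes of Lemma B.4 are akin to reducibility in the Perron–Frobenius theory of multilinear forms (Friedland et al., 2013). Staircase masks are known as chain graphs or Ferrers graphs (Mahadev and Peled, 1995).

## B Proofs

### B.1 Auxiliary lemmas

Let $\mathbb S=\{\theta:r(\theta)=1\}$ and $\mathbb S_+=\{\theta\in\mathbb S:\theta\ge0\}$. Let $T(\theta)$ be a form that is linear in each of the $m$ layers. By Euler's identity, $\omega\in\mathbb S$ is a critical point of $T|_{\mathbb S}$ exactly when $\nabla T(\omega)=T(\omega)\omega$. We call it a *positive critical point* if also $T(\omega)>0$. Gradient ascent on the sphere is

$$\omega'=\nabla T(\omega)-T(\omega)\omega.\tag{3}$$

For a linear network we write $T_{\mathbf x}=\Phi(\cdot;\mathbf x)$, so that $h(\mathbf x)=\max_{\mathbb S}T_{\mathbf x}$.

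**Lemma B.1.** *Let $\Phi$ be a linear network in $\mathcal N$.*

1. *The limits on $\{(\mathbf x,1)\}$ are exactly the points $\omega/T_{\mathbf x}(\omega)^{1/m}$, where $\omega$ is a positive critical point of $T_{\mathbf x}$. Such a limit is a local optimum if and only if $\omega$ is a local maximum of $T_{\mathbf x}|_{\mathbb S}$.*
2. *Let $\tilde\theta$ be a KKT point on any dataset, and let $\omega=\tilde\theta/r(\tilde\theta)$. There is $\mathbf z$ such that $\omega$ is a positive critical point of $T_{\mathbf z}$, $\gamma(\tilde\theta)=T_{\mathbf z}(\omega)$ and $\gamma^*\le h(\mathbf z)$.*

*Proof.* For part 2, since $\tilde\theta\ne0$, the multipliers are not all zero. Let $\mathbf z=\sum_i\lambda_iy_i\mathbf x_i/\sum_i\lambda_i$. Then $\nabla T_{\mathbf z}(\tilde\theta)$ is parallel to $\tilde\theta$, and $T_{\mathbf z}(\tilde\theta)=1=\min_iy_i\Phi(\tilde\theta;\mathbf x_i)$. Also, $\min_iy_i\Phi(\theta;\mathbf x_i)\le T_{\mathbf z}(\theta)$ for all $\theta$. The claims follow.

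For part 1, every limit has the stated form by part 2. Conversely, along the ray through a positive critical point, $-\nabla\mathcal L$ points outwards and $\mathcal L<\ell(0)$. So the ray carries a trajectory that fits the data. Finally, the least norm of a feasible point in a direction $\omega'\in\mathbb S$ with $T_{\mathbf x}(\omega')>0$ is $\sqrt m\,T_{\mathbf x}(\omega')^{-1/m}$. This gives the equivalence of the two local notions. $\square$

**Lemma B.2.** *Let $X=\mathbb S$, or let $X=\mathbb S_+$ and suppose that $T$ has non-negative coefficients. Let $C$ be a connected component of $\{\omega\in X:T(\omega)>0\}$. Suppose that every critical point of $T|_{\mathbb S}$ in $C$ is a local maximum of $T|_X$. Then these critical points are exactly the maximizers of $T$ on $C$, and they form a non-empty connected set.*

*Proof.* The flow (3) preserves $X$. For $X=\mathbb S_+$, this holds because a coordinate that equals zero has a non-negative derivative. The flow strictly increases $T$ away from critical points. Hence it preserves $C$, and every local maximum of $T|_X$ is critical. For $a>0$ the set $C\cap\{T\ge a\}$ is compact, so every trajectory in $C$ accumulates at a critical point in $C$.

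The critical points in $C$ form a semialgebraic set. It therefore has finitely many components $Z_1,\dots,Z_k$, each connected by piecewise smooth arcs (Bochnak et al., 1998, Chapter 2). So $T$ equals a constant $a_j$ on $Z_j$, and $Z_j$ is compact.

By the hypothesis, $Z_j$ has a neighborhood in $C$ on which $T\le a_j$. Choose smaller neighborhoods $U_j$, open in $X$, with pairwise disjoint closures lying inside these neighborhoods. On the boundary of $U_j$ we have $T<a_j$, since a point of equality would be a local maximum, and hence a critical point outside $Z_1\cup\dots\cup Z_k$. Thus

$$V_j=\{\omega\in U_j:T(\omega)>\sup\nolimits_{\partial U_j}T\}$$

is an open neighborhood of $Z_j$ that no trajectory can leave.

For each $j$, the set of points whose trajectory enters $V_j$ is open and non-empty. These $k$ sets partition the connected set $C$, so $k=1$. Every trajectory increases $T$ and accumulates on $Z_1$, so $a_1=\max_CT$. $\square$

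**Lemma B.3.** *If every positive critical point of $T$ is a local maximum on $\mathbb S$, then every positive critical point is a global maximum on $\mathbb S$.*

*Proof.* By Lemma B.2, it suffices to show that $T$ has the same maximum on all components of $\{T>0\}\cap\mathbb S$. Take $\theta=[\mathbf u^{(l)}]_l$ and $\theta'=[\mathbf v^{(l)}]_l$ in two components. Each quantity

$$T(\mathbf v^{(1)},\dots,\mathbf v^{(l)},\mathbf u^{(l+1)},\dots,\mathbf u^{(m)})$$

is a non-zero polynomial in $(\theta,\theta')$. After a small perturbation, we may assume that none of them vanishes.

For $l=1,\dots,m$ in turn, move layer $l$ along a segment from $\mathbf u^{(l)}$ to $\epsilon_l\mathbf v^{(l)}$, choosing the sign $\epsilon_l$ so that $T$ is positive at the endpoint. By linearity, $T$ is positive along the whole path, which we project radially to $\mathbb S$. The path ends at $[\epsilon_l\mathbf v^{(l)}]_l$, and $\prod_l\epsilon_l=1$ because $T(\theta')>0$. This change of signs preserves $T$ and $\mathbb S$, and it maps the component of $\theta'$ onto that of $\theta$. $\square$

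Write $T=\sum_\kappa t_\kappa\prod_lu^{(l)}_{\kappa_l}$, where $\kappa$ ranges over $[p_1]\times\dots\times[p_m]$. A *box* is a set $I=I_1\times\dots\times I_m$ with $\emptyset\ne I_l\subseteq[p_l]$. Let $V_I$ be the subspace where each $\mathbf u^{(l)}$ is supported on $I_l$, and let $T_I=T|_{V_I}$.

We call the box *closed* if there is no $\kappa$ with $t_\kappa\neq0$ such that $\kappa_l\notin I_l$ for exactly one $l$. For a closed box, $\nabla T(\theta)\in V_I$ whenever $\theta\in V_I$. Hence every positive critical point of $T_I$ is a positive critical point of $T$.

The next lemma is the core of the proof.

**Lemma B.4.** *Let $T\ne0$ have non-negative coefficients, and suppose that every positive critical point is a global maximum on $\mathbb S$. Then there is a closed box $I$ such that $T_I$ is a non-zero product of $m$ linear forms, one in each layer.*

*Proof.* Let $\omega$ be a maximizer of $T$ on $\mathbb S$ with the fewest non-zero coordinates. Taking absolute values does not decrease $T$, so we may assume that $\omega\ge0$. Let $I_l$ be the support of its $l$-th layer.

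*The box is closed.* For $j\notin I_l$, criticality gives

$$0=\frac{\partial T}{\partial u^{(l)}_j}(\omega)=\sum_{\kappa:\,\kappa_l=j}t_\kappa\prod_{l'\ne l}\omega^{(l')}_{\kappa_{l'}}.$$

All terms are non-negative. So $t_\kappa=0$ whenever $\kappa_l=j$ and all other coordinates of $\kappa$ lie in the box.

*The critical points in a component lie in one orthant.* Every positive critical point of $T_I$ is one of $T$, and hence is a global maximizer. By the choice of $\omega$, none of its coordinates in $V_I$ is zero. Apply Lemma B.2 to $T_I$ on $\mathbb S\cap V_I$. In each component $C$ of $\{T_I>0\}$, the critical points form a non-empty connected set $Z_C$. Since $Z_C$ avoids the coordinate hyperplanes, it lies in a single open orthant of $V_I$.

*Every two layers interact with rank at most one.* Fix two layers, and fix arbitrary values in $V_I$ for all the others. Then $T_I$ becomes a bilinear form $G$. Suppose that its rank is at least 2. Choose $\mathbf a_1,\mathbf a_2,\mathbf b_1,\mathbf b_2$ with $G(\mathbf a_i,\mathbf b_j)=\delta_{ij}$. For all $\varphi$,

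$$G(\mathbf a_1\cos\varphi+\mathbf a_2\sin\varphi,\ \mathbf b_1\cos\varphi+\mathbf b_2\sin\varphi)=1.$$

Let $\iota$ be the map that negates these two layers. As $\varphi$ runs from $0$ to $\pi$, we obtain a path in $\{T_I>0\}$ from a point $\theta$ to $\iota(\theta)$. Project it to the sphere, and let $C$ be the component containing it. The map $\iota$ is an isometry that preserves $T_I$, so $\iota(C)=C$ and $\iota(Z_C)=Z_C$. But $\iota$ moves every open orthant to a different one, a contradiction.

*The form is a product.* The rank bound implies that $T_I\,\partial_a\partial_bT_I=\partial_aT_I\,\partial_bT_I$ for any two coordinates $a,b$ in different layers. On the open positive orthant of $V_I$ we have $T_I>0$, so $\partial_a\partial_b\log T_I=0$ there. Thus $\log T_I$ is a sum of functions of single layers. Writing $\mathbf 1$ for all-ones vectors, we get

$$T_I(\theta)=T_I(\mathbf 1,\dots,\mathbf 1)^{1-m}\prod_{l=1}^mT_I(\mathbf 1,\dots,\mathbf u^{(l)},\dots,\mathbf 1)$$

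on this orthant. Both sides are polynomials, so the identity holds on all of $V_I$. $\square$

### B.2 Proof of Theorem 3.1

Expanding the product of the weight matrices gives

$$T_{\mathbf x}(\theta)=\sum_\kappa\langle\mathbf c_\kappa,\mathbf x\rangle\prod_lu^{(l)}_{\kappa_l}.$$

Here the $i$-th entry of $\mathbf c_\kappa$ is the number of paths from input $i$ to the output whose $l$-th edge carries $u^{(l)}_{\kappa_l}$ for every $l$. In particular, it is a non-negative integer.

**The bias is Euclidean if the good inputs are dense.** Assume that they are dense. By Lemmas B.1 and B.3, for good $\mathbf x$ every positive critical point of $T_{\mathbf x}$ is a global maximum. So Lemma B.4 provides a box for every good $\mathbf x>0$. There are finitely many boxes, and a finite union of nowhere dense sets is nowhere dense. Hence a single box $I$ serves a set of inputs $\mathbf x>0$ that is dense in some non-empty open set.

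The two properties of this box extend to all inputs. First, for $\mathbf x>0$ we have $\langle\mathbf c_\kappa,\mathbf x\rangle=0$ only if $\mathbf c_\kappa=0$, so $I$ is closed for every $\mathbf x\in\mathbb R^d$. Second, a form is a product of linear forms exactly when all $2\times2$ minors of the flattenings of its coefficient tensor vanish. For $(T_{\mathbf x})_I$ these minors are polynomials in $\mathbf x$ that vanish on an open set, so they vanish identically.

Let $M\ne0$ be the matrix with rows $\mathbf c_\kappa^\top$ for $\kappa\in I$. For every $\mathbf x$ we have shown that

$$(T_{\mathbf x})_I=\prod_l\langle\mathbf a_l,\mathbf u^{(l)}\rangle$$

for some vectors $\mathbf a_l$ depending on $\mathbf x$. Comparing the Euclidean norms of the coefficient tensors gives $\prod_l\|\mathbf a_l\|=\|M\mathbf x\|$. This number is the maximum of $(T_{\mathbf x})_I$ on the sphere. Since the box is closed, it is the value of a positive critical point of $T_{\mathbf x}$ whenever $M\mathbf x\neq0$. If $\mathbf x$ is also good, that point is a global maximum. By density and continuity,

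$$h(\mathbf x)=\|M\mathbf x\|\quad\text{for all }\mathbf x.$$

Thus the convex hull of $K$ is the ellipsoid $E=\{M^\top\mathbf w:\|\mathbf w\|\le1\}$. The set $K$ contains all extreme points of its convex hull, and these make up the relative boundary of $E$. As $K$ is star-shaped, $K=E$. This proves part 2.

**Part 1.** Now let every input be good. By Lemmas B.1(2) and B.3, every KKT point $\tilde\theta$ satisfies $\gamma(\tilde\theta)=h(\mathbf z)\ge\gamma^*$, so it is a global optimum.

Since $K=E$, we have $\beta(\tilde\theta)=M^\top\mathbf w$ with $\|\mathbf w\|\le r(\tilde\theta)^m$, and this $\mathbf w$ is feasible for Problem 2. Also, $M^\top\mathbf w^*$ is the predictor of some $\theta$ with $r(\theta)^m\le\|\mathbf w^*\|$, and this $\theta$ is feasible for Problem 1. By the optimality of $\tilde\theta$, we get $\|\mathbf w\|\le\|\mathbf w^*\|$. Problem 2 has a unique solution, so $\mathbf w=\mathbf w^*$.

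**The converse.** Given $M$, place in the first hidden layer, for each $j$ and $i$, $M_{ji}$ neurons that are connected only to input $i$, with weight $u^{(1)}_j$. Connect all of them to a single neuron with one shared weight, and let the later layers have width 1. Then

$$\Phi(\theta;\mathbf x)=\langle\mathbf u^{(1)},M\mathbf x\rangle\,u^{(2)}\cdots u^{(m)}.$$

At a positive critical point, $\mathbf u^{(1)}$ is parallel to $M\mathbf x$ and all layers have unit norm. So the value is $\|M\mathbf x\|=h(\mathbf x)$. Hence no input is bad, and the argument for part 1 applies with this $M$.

### B.3 Proof of Corollary 3.1

A convolutional layer with filter length $s_l$ is given by matrices $A_{l,0},\dots,A_{l,s_l-1}$. It maps a signal $(\mathbf z_p)_{p\in\mathbb Z_d}$ to $(\sum_iA_{l,i}\mathbf z_{p+i})_p$. Thus it multiplies constant signals by $P_l=\sum_iA_{l,i}$, and alternating signals by $Q_l=\sum_i(-1)^iA_{l,i}$.

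If the layer has unit norm, then $\|P_l\|_F,\|Q_l\|_F\le\sqrt{s_l}$ by Cauchy–Schwarz. Equality for $P_l$ requires all $A_{l,i}$ to be equal, and equality for $Q_l$ requires them to alternate in sign. These cannot both hold if $s_l\ge2$.

Let $\mathbf x^+=(1,1,\dots,1)$ and $\mathbf x^-=(1,-1,\dots,-1)$. Maximizing over the output layer first gives

$$h(a\mathbf x^++b\mathbf x^-)^2=d\cdot\max\big(a^2\|P_{m-1}\cdots P_1\|^2+b^2\|Q_{m-1}\cdots Q_1\|^2\big),$$

where the maximum is over convolutional layers of unit norm. Put $s=\prod_ls_l$. Using one channel in each layer shows that $h(\mathbf x^+)^2=h(\mathbf x^-)^2=ds$. Since the maximum is attained, $h(\mathbf x^+\pm\mathbf x^-)^2<2ds$. So $h$ violates the parallelogram law, the bias is not Euclidean, and Theorem 3.1(2) applies.

### B.4 Proof of Theorem 3.2

Write $T=T_{\mathbf x}$. By Lemma B.1, there is a positive critical point $\omega_0$ with $a:=T(\omega_0)<\gamma^*$. Choose $\delta,c>0$ such that $a/2\le T\le(1-c)\gamma^*$ at all points of $\mathbb S$ within distance $\delta$ of $\omega_0$.

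Write $\theta=r\omega$ with $\omega\in\mathbb S$, and let $q=T(\theta)$. Change time by $ds=|\ell'(q)|r^{m-2}dt$. Then $\omega$ follows (3) in the time $s$, and $d\log r/ds=T(\omega)$.

Suppose that $r(0)\in[1,2]$ and $\|\omega(0)-\omega_0\|\le\delta$. Then $T(\omega)\ge a/2$ at all times, so $r^2\ge e^{as}\ge1$ and $q\ge ar^2/2$. Both losses satisfy $|\ell'(q)|\le e^{-q}$. Therefore

$$\frac{d}{dt}r^2=2|\ell'(q)|\,q\le2e^{-q/2}\le2e^{-ar^2/4}.$$

Integrating gives $e^{ar(t)^2/4}\le e^a+at/2$. Hence $e^{as(t)}\le r(t)^2\le C_1\log t$ for all $t\ge3$, with a constant $C_1\ge1$.

Let $L$ be a Lipschitz constant of the vector field (3) on $\mathbb S$. Since $\omega_0$ is stationary, Grönwall's inequality shows that, up to time $t$,

$$\|\omega-\omega_0\|\le(C_1\log t)^{L/a}\,\|\omega(0)-\omega_0\|.$$

So the conclusion holds whenever $r(0)\in[1,2]$ and $\|\omega(0)-\omega_0\|\le\delta(C_1\log t)^{-L/a}$. The direction $\omega(0)$ is uniform and independent of $r(0)$. Hence this event has probability at least a constant times a fixed negative power of $\log t$. Decreasing $c$ if necessary completes the proof.

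### B.5 Proof of Theorem 4.1

**The structure of critical points.** Let $\omega$ be a positive critical point of $T_{\mathbf x}$, with value $c$. Pairing the equation $\nabla T_{\mathbf x}(\omega)=c\,\omega$ with each layer shows that all layers have unit norm.

For a neuron $j$, let $f_j$ be its value, and let $b_j$ be the derivative of the output with respect to this value. Thus $f_j=x_j$ for an input, and $b_j=1$ for the output. Let $\mathbf f^{(l)}$ and $\mathbf b^{(l)}$ collect these numbers over layer $l$. Criticality states that

$$c\,W_{kj}=b_kf_j\quad\text{for every edge } j\to k.\tag{4}$$

For a hidden neuron $k$, define

$$F_k=\sum_{j:\,j\to k}f_j^2,\qquad B_k=\sum_{k':\,k\to k'}b_{k'}^2 .$$

By (4), $cf_k=b_kF_k$ and $cb_k=f_kB_k$. So either $f_k=b_k=0$, in which case all weights incident to $k$ vanish, or both are non-zero and

$$F_kB_k=c^2.\tag{5}$$

In the second case we call $k$ *active*. We also regard the output as active.

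**Sufficiency.** Assume that the first layer is fully connected and the other masks are staircases. We show by induction on $l$ that

$$W^{(l)}=\mathbf b^{(l)}(\mathbf f^{(l-1)})^\top/c$$

as matrices, that is, including the entries that are not edges. For $l=1$ this is (4).

Suppose that it holds for some $l<m$. Then $F_k=\|\mathbf f^{(l-1)}\|^2$ for every active $k$ in layer $l$. By (5), $B_k$ is the same for all these neurons. Their sets of active out-neighbors are nested, and $B_k$ is a sum of positive numbers over such a set. Hence these sets are equal. Every active neuron in layer $l+1$ has an active in-neighbor, so the common set consists of all active neurons of layer $l+1$. Thus every pair of active neurons in layers $l$ and $l+1$ is an edge, and (4) gives the claim for $l+1$.

Since $\|W^{(l)}\|_F=1$, the claim implies $\|\mathbf f^{(l)}\|=\|\mathbf f^{(l-1)}\|$ for all $l$. So $c=\|\mathbf x\|$. On the other hand, on $\mathbb S$ we have

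$$T_{\mathbf x}(\theta)\le\|\mathbf x\|\prod_l\|W^{(l)}\|_F\le\|\mathbf x\|.\tag{6}$$

Every positive critical point is therefore a global maximum, and Lemma B.1(2) finishes the argument.

**Necessity.** If the condition on the masks fails, we prove the following statement, which implies that $\mathbf x$ is bad.

$(\star)$ *There are $\mathbf x\ge0$ and a positive critical point $\omega\in\mathbb S_+$ of $T_{\mathbf x}$ that is not a local maximum of $T_{\mathbf x}$ on $\mathbb S_+$.*

For a form with non-negative coefficients, $\{T>0\}\cap\mathbb S_+$ is connected, because $T$ stays positive on the segment between any two of its points. A *path point* is a point of $\mathbb S_+$ with weight 1 on the edges of one path from an input to the output, and weight 0 elsewhere.

*Case 1: some neuron $a$ in the first hidden layer is not connected to some input $i$.* Let $j$ be an input connected to $a$, and let $\mathbf x=\mathbf e_i+\epsilon\mathbf e_j$ with $0<\epsilon<1$. A path point that starts with $j\to a$ satisfies (4) with $c=\epsilon$. A path point that starts at $i$ has value 1. So there is a positive critical point in $\mathbb S_+$ that is not a maximizer, and Lemma B.2 gives $(\star)$. Moreover, Lemma B.1(1) gives $\rho(\Phi)\ge1/\epsilon$ for every $\epsilon$, which proves part 1.

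*Case 2: the first layer is fully connected, and some layer $l$ contains an induced matching $j_1\to k_1$, $j_2\to k_2$.* Take $\mathbf x=\mathbf e_1$. Let $V$ be the subspace in which all weights incident to the other neurons of layers $l-1$ and $l$ vanish. On $V$ these other neurons have $f=b=0$, so $\nabla T_{\mathbf x}$ maps $V$ into $V$. Hence the positive critical points of $T_{\mathbf x}|_V$ are critical points of $T_{\mathbf x}$.

By (6), $T_{\mathbf x}\le1$ on $\mathbb S$, and equality requires $W^{(l)}$ to have both operator norm and Frobenius norm equal to 1. On $V$, this matrix has only two free entries, in different rows and columns. So at a maximizer in $V\cap\mathbb S_+$, the pair $(W_{k_1j_1},W_{k_2j_2})$ is $(1,0)$ or $(0,1)$. Both possibilities are attained by path points. The maximizers are thus disconnected, and Lemma B.2 applied to $T_{\mathbf x}|_V$ gives $(\star)$.

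**Part 2.** Let $m=3$, let the first layer be fully connected, and normalize $\|\mathbf x\|=1$, so that $h(\mathbf x)=1$. Consider a positive critical point with value $c$. By (5), $B_j=c^2$ for every active $j$ in layer 1. Also, $\|\mathbf b^{(2)}\|=\|W^{(3)}\|=1$.

Choose a minimal set $J$ of active neurons in layer 1 whose out-neighbors include all active neurons of layer 2. By minimality, each $j\in J$ has an out-neighbor that is adjacent to no other member of $J$. These edges form an induced matching, so $|J|\le\nu_2$. Therefore

$$1=\|\mathbf b^{(2)}\|^2\le\sum_{j\in J}B_j\le\nu_2c^2,$$

and Lemma B.1(2) gives $\rho(\Phi)\le\sqrt{\nu_2}$.

For the reverse inequality, take $\mathbf x=\mathbf e_1$ and an induced matching of size $\nu_2$. Extend its edges to paths from input 1 to the output. Give all edges on these paths weight $\nu_2^{-1/2}$, and all other edges weight 0. Then (4) holds with $c=\nu_2^{-1/2}$, and Lemma B.1(1) gives $\rho(\Phi)\ge\sqrt{\nu_2}$.

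### B.6 Proof of Theorem 4.2

Call $\theta$ *regular* if every hidden neuron either has a positive input on all training examples or has only zero incident weights. Near a regular point, a neuron of the second kind acts only through products of two small weights. So at a regular point the ReLU network is differentiable, and it has the same value and gradient as the linear network. The same gradient is obtained from the Clarke subdifferential, and from any convention for the derivative of the ReLU at 0.

Suppose first that the masks violate the condition of Theorem 4.1, and take $\mathbf x$ and $\omega$ from $(\star)$. Since $\mathbf x,\omega\ge0$, every active neuron has a positive input. So all points on the ray through $\omega$ are regular, and the ray carries a trajectory of the ReLU network that converges in direction to a KKT point. On $\mathbb S_+$ the ReLU network and the linear network agree on $\mathbf x$. By $(\star)$, this KKT point is not a local optimum.

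Now suppose that the masks satisfy the condition. Take two neurons $a,a'$ in the first hidden layer. Their sets of out-neighbors are non-empty and nested, so they have a common out-neighbor $k$. Use the inputs $\mathbf x_\pm=\mathbf e_1\pm4\mathbf e_2$, both with label 1.

Let $\tilde\theta$ be a path point whose path starts at input 1 and passes through $a$ and $k$. It is regular, both outputs equal 1, and the average of the two output gradients is $\tilde\theta$. So $\tilde\theta$ is a KKT point. The two outputs remain equal along its ray, so the ray carries a trajectory that fits the data.

For small $\epsilon>0$, change the incoming weights of $a$ to $(1-\epsilon)\mathbf e_1+\frac\epsilon4\mathbf e_2$, the incoming weights of $a'$ to $-\sqrt{\epsilon/2}\,\mathbf e_2$, and the weight of $a'\to k$ to $\sqrt{\epsilon/2}$. The input to $k$ is then $1+0$ on $\mathbf x_+$ and $(1-2\epsilon)+2\epsilon$ on $\mathbf x_-$, so the constraints still hold. The squared norm changes by $-\epsilon+17\epsilon^2/16<0$. Hence $\tilde\theta$ is not a local optimum.

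### B.7 Proofs of Theorem 5.1 and Corollary 5.1

**The dataset.** Choose $\beta_0,\beta_1\in K$ and $\tau\in(0,1)$ such that $\beta_*=(1-\tau)\beta_0+\tau\beta_1\notin K$. Every line through the origin meets $K$ in a convex set, so $\beta_0$ and $\beta_1$ are linearly independent. Extend them to a basis, and let $\eta_1,\dots,\eta_d$ be the coordinate functionals. Define

$$\phi=\tau\eta_1-(1-\tau)\eta_2,\qquad P=\max\{0,-\eta_1,-\eta_2,\pm\eta_3,\dots,\pm\eta_d\},\qquad g=\eta_1+\eta_2-NP,$$

where $N>0$ is chosen next.

A point of $K$ with $\phi=P=0$ equals $\lambda\beta_*$ for some $\lambda\ge0$. Since $K$ is star-shaped, $\eta_1+\eta_2=\lambda<1$ at this point. By compactness, for large $N$,

$$\mu_0:=\max_{K\cap\{\phi=0\}}g\in[0,1).$$

Let $\mu_\pm$ be the maximum of $g$ on $K\cap\{\pm\phi\ge0\}$. Both are at least 1, as $\beta_0$ and $\beta_1$ show. Replacing $\phi$ by $-\phi$ if necessary, assume that $\mu_+\le\mu_-$.

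Put $g_\epsilon=g-\epsilon\max\{0,\phi\}$. This function equals $g$ where $\phi\le0$. For small $\epsilon>0$, its maximum $\mu'$ on $K\cap\{\phi\ge0\}$ satisfies

$$\mu_0<\mu'<\mu_+\le\mu_-.$$

The function $g_\epsilon$ is a minimum of at most $2(2d-1)$ linear functionals $\beta\mapsto\langle\beta,\mathbf x_i\rangle$. We take these $\mathbf x_i$ as the inputs, all with label 1. Then $\gamma(\theta)=g_\epsilon\big(\beta(\theta/r(\theta))\big)$ and $\gamma^*\ge\mu_-$.

**The initializations.** Consider the open set

$$U=\{\theta:\ \mathcal L(\theta)<\ell(0),\ \ \tilde\gamma(\theta)>\mu_0,\ \ \phi(\beta(\theta))>0\}.$$

Since $\mu'>\mu_0$, some $\omega\in\mathbb S$ has $\gamma(\omega)>\mu_0$ and $\phi(\beta(\omega))>0$. The loss lies between its largest term and $n$ times that term, so $\tilde\gamma(R\omega)\to\gamma(\omega)$ as $R\to\infty$. Hence $U$ is non-empty.

By Theorem 2.1, a trajectory that starts in $U$ satisfies $\gamma\ge\tilde\gamma>\mu_0$ at all times. By the definition of $\mu_0$, the quantity $\phi(\beta(\theta(t)))$ never vanishes, so it remains positive. The limit therefore has normalized margin at most $\mu'<\gamma^*$. This proves Theorem 5.1.

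**Proof of Corollary 5.1.** By Theorem 5.1, $K$ is convex, so it is determined by its support function $h$. When all layers have unit norm,

$$|\Phi(\theta;\mathbf x)|\le\|W^{(1)}\mathbf x\|\le\max_j\|\mathbf x_{S_j}\|,$$

where $\mathbf x_{S_j}$ is the restriction of $\mathbf x$ to $S_j$. Equality is attained by aligning the weights of the best neuron $j$ with $\mathbf x_{S_j}$ and continuing along a single path. So $h(\mathbf x)=\max_j\|\mathbf x_{S_j}\|$. This is the support function of the convex hull of the Euclidean unit balls of the coordinate subspaces $\mathbb R^{S_j}$, which is the unit ball of the stated norm. $\square$
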